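\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\lh}{\widehat\ell}
\newcommand{\hresp}{h_{\mathrm{resp}}}
\newcommand{\Jsel}{J^{\mathrm{sel}}}
\newcommand{\Jav}{J^{\mathrm{av}}}
\newcommand{\Jal}{J^{\mathrm{al}}}
\newcommand{\Jcl}{J^{\mathrm{cl}}}
\newcommand{\Jpa}{J^{\mathrm{path}}}
\newcommand{\Urest}{U_T^{\mathrm{rest}}}

\title{Counterfactual Regret for Reflective Agents\\ from Two Elementary Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reflective agents write new policies, select among them, and deploy them under resource limits. Li et al.\ (2026) showed that local conditions on these activities bound the counterfactual regret of the whole agent. However, their proof passes through six intermediate results and several auxiliary constructions. In this paper, we prove the same theorem, with the same constants, from two elementary lemmas that are each applied twice. Specifically, we read the selection weights as the law of a killed Markov chain, so that a single survival inequality controls both selection and generation. A hybrid inequality then controls deployment for the learner and for the comparator. The proof is self-contained and takes about a page. It also covers arbitrary measurable state spaces and budgets that hold only in expectation.
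\end{abstract}

\section{Introduction}
A reflective language agent turns feedback into instructions that it can reuse on later tasks~\citep{shinn2023}. Its decisions change both what it observes and which policies it will own. A meaningful comparator must therefore be run on its own history, as in policy regret~\citep{arora2012}. The main result of \citet[Theorem~11]{li2026} bounds this counterfactual regret by charges for selection, generation, and deployment, together with assumed interface budgets.

However, the existing proof builds separate machinery for each charge. Selection uses a logarithmic potential and a recursively defined stopped law. Generation uses a recursion over trial histories. Deployment uses three Bellman recursions and a change of clock. We show that much less is needed. The total weight of the selection algorithm is a survival probability, and so is the probability that generation has not yet succeeded. One inequality bounds both.

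\paragraph{Contributions.}
Theorem~\ref{thm:main} recovers every conclusion of the original theorem. Its proof, given in full in Appendix~\ref{app:proofs}, makes three contributions.
\begin{enumerate}[leftmargin=*,nosep]
\item \emph{One argument for selection and generation.} Both bounds follow from Lemma~\ref{lem:survival}, whose proof is one line.
\item \emph{A direct comparison of completed tasks.} Lemma~\ref{lem:hybrid} works on the task clock. No padding is needed, and regret is decomposed only once.
\item \emph{Weaker hypotheses.} States need not be finite, resource and coverage bounds need only hold on average, and the range condition concerns only reachable next states.
\end{enumerate}

\paragraph{Related work.}
The model, the theorem, and the order of comparisons are due to \citet{li2026}. Theirs is the only earlier proof we know. Our tools are classical, and our contribution is the reduction of the theorem to them.

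The selection algorithm combines importance weighting~\citep{auer2002} with weight sharing~\citep{herbster1998}. Short analyses of sharing either telescope a log-probability~\citep{bousquet2002,cesabianchi2012} or keep one term of a mixture over expert paths~\citep{vovk1999,koolen2013,mourtada2017}. We use the second idea in probabilistic form. Reading multiplicative weights as killing, with a product formula for the normalizer, is standard for Feynman--Kac models~\citep{delmoral2004}.

The deployment bound is a simulation lemma~\citep{kearns2002}. We prove it by changing one transition at a time, as \citet[Theorem~2.2]{ross2011} do for imitation learning. These works are credited for ideas. None of their results is used as a premise.

\section{Model and reference algorithm}
We first describe the executions to be compared, and then the selection process used to compare them. Tasks are indexed by $t=0,\ldots,T-1$ and selection slots by $r=0,\ldots,R$. We write $\langle p,f\rangle=\sum_i p(i)f(i)$ and $\TV(P,P')=\sup_D|P(D)-P'(D)|$. Random variables whose expectations occur in a hypothesis are assumed integrable.

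\subsection{Executions and counterfactual regret}
An \emph{execution} $K$ has states $S_0,\ldots,S_T$ in measurable spaces, an initial law, and probability kernels $K_t$ that generate $S_{t+1}$ from $S_t$. Task $t$ has a measurable loss $g_t(S_{t+1})\in[0,1]$. A state may contain the whole history, so the Markov form is no restriction. The learner has native execution $K_A$, and each comparator $\mu$ in a nonempty class $\mathcal M$ has its own native execution $K_\mu$. Define
\begin{equation}
 J_T(K)=\E_K\sum_{t<T}g_t(S_{t+1}),\qquad
 R_T=J_T(K_A)-\inf_{\mu\in\mathcal M}J_T(K_\mu).
\end{equation}
The executions $K_A$ and $K_\mu$ have \emph{reference executions} $L_A$ and $L_\mu$. A reference differs from its native execution only in its kernels. From now on we fix $\mu$ and usually omit it from the notation.

\subsection{Exponential weights on a growing library}
\label{sec:selection}
In slot $r$, a \emph{reference experiment} has a nonempty finite library $\mathcal I_r$, target losses $\ell_r(i)$, and estimates $\lh_r(i)\ge0$. It uses a rate $\eta>0$, a probability vector $w_0=\nu_0$, and row-stochastic matrices $\Theta_r$ from $\mathcal I_r$ to $\mathcal I_{r+1}$. Libraries, losses, and matrices may depend on the history. The weights and sampling probabilities are
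\begin{equation}
 w_{r+1}(j)=\sum_i w_r(i)e^{-\eta\lh_r(i)}\Theta_r(i,j),\qquad
 p_r(i)=\frac{w_r(i)}{\sum_jw_r(j)}.
 \label{eq:weights}
\end{equation}
The experiment draws policies $J_r$ and is compared with a path $v_r\in\mathcal I_r$. Put $\Jsel=\E\sum_r\ell_r(J_r)$ and $\Jav=\E\sum_r\ell_r(v_r)$. For constants $C,V$ and a run cap $b\ge1$, assume
\begin{equation}
 \nu_0(v_0)\prod_{r<R}\Theta_r(v_r,v_{r+1})\ge e^{-C}\ \text{ on every realization},\qquad
 \E\sum_r\langle p_r,\lh_r^{\,2}\rangle\le bV.
 \label{eq:budgets}
\end{equation}

\paragraph{Feedback.}
The information $\mathcal F_r^-$ preceding draw $r$ determines $\mathcal I_r,p_r,\ell_r,v_r$, acceptance probabilities $q_r$, and whether the slot is active. An inactive slot has $\ell_r=\lh_r=0$ and an arbitrary $J_r$. An active slot has positive $p_r$ and $q_r$, draws $J_r\sim p_r$, and observes a score $z_r\ge0$, with
\begin{equation}
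 \E[z_r\mid\mathcal F_r^-,J_r=i]=q_r(i)\ell_r(i),\qquad
 \lh_r(i)=\frac{\mathbf1\{J_r=i\}\,z_r}{p_r(i)q_r(i)}.
 \label{eq:feedback}
\end{equation}
We use this feedback model only to derive the identity
\begin{equation}
 \E\sum_r\bigl[\langle p_r,\lh_r\rangle-\lh_r(v_r)\bigr]=\Jsel-\Jav.
 \label{eq:moment}
\end{equation}
Any other nonnegative estimates satisfying~\eqref{eq:moment} are also allowed.

\subsection{Survival and the selection guarantee}
\begin{lemma}[Survival inequality]
\label{lem:survival}
Let $\Ev_0\supseteq\cdots\supseteq\Ev_n$ be events. Suppose $a_j\in[0,1]$ and $\PP(\Ev_j\setminus\Ev_{j+1})\ge a_j\PP(\Ev_j)$ for $j<n$. Then
\[
 \PP(\Ev_n)\le\prod_{j<n}(1-a_j)\le\exp\Bigl(-\sum_{j<n}a_j\Bigr).
\]
\end{lemma}

\begin{corollary}[Selection]
\label{cor:selection}
Every reference experiment satisfies $\Jsel-\Jav\le C/\eta+\eta bV/2$.
\end{corollary}
To see the connection, let a particle move by $\Theta_r$ and be killed at rate $\eta\lh_r$. Its position given survival has law $p_r$, so the learner's estimated losses bound its survival probability from above. Following the comparison path is one way to survive, so that path's estimated losses bound the same probability from below.

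\section{Counterfactual regret guarantees}
We state the remaining hypotheses in the order of interfaces, deployment, and generation. Appendix~\ref{app:map} checks that those of \citet{li2026} imply them.

\subsection{Interface certificates}
The theorem is conditional on four comparisons, which involve intermediate expected scores $\Jal,\Jcl,\Jpa$. With $\mathcal P_b=\hresp(\lceil T/b\rceil+N_b+1)$, they read
\begin{equation}
\begin{aligned}
 J_T(L_A)-\Jsel&\le F+\mathcal P_b+D_A, &\qquad \Jal-\Jcl&\le bS,\\
 \Jcl-\Jpa&\le\hresp(S+1)+D_C, & \Jpa-J_T(L_\mu)&\le E_{\rm nf}.
\end{aligned}
\label{eq:cert}
\end{equation}
The constants account for displaced tasks ($F$), run boundaries and switches ($N_b,S,\hresp$), calibration ($D_A,D_C$), and representation ($E_{\rm nf}$). These inequalities are also assumptions in the original theorem. Write $\Lambda$ for the sum of their right sides, and set
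\begin{equation}
 \Urest=\Lambda+C/\eta+\eta bV/2.
 \label{eq:rest}
\end{equation}

\subsection{Deployment under a resource budget}
Consider an execution $K$ with reference $L$. Let $Q_t(s')$ be the expectation of $\sum_{u=t}^{T-1}g_u(S_{u+1})$ when $L$ is started from $S_{t+1}=s'$. Fix $\bar H,\bar\varepsilon\ge0$ and $c_{\min}>0$, and put $\kappa=\bar H\bar\varepsilon/c_{\min}$. We say that $(K,L)$ has \emph{deployment budget} $B$ if there are measurable resource charges $\gamma_t\ge0$ with the following properties, for all $t<T$ and all states $s$.
\begin{enumerate}[label=(D\arabic*),leftmargin=*,itemsep=1pt]
\item $\TV(K_t(s,\cdot),L_t(s,\cdot))\le\bar\varepsilon\gamma_t(s)/c_{\min}$.
\item If these two laws differ, some interval of length $\bar H$ contains $Q_t$ almost surely under both.
\item $\E_K\sum_{u<T}\gamma_u(S_u)\le B$.
\end{enumerate}

\begin{lemma}[Hybrid inequality]
\label{lem:hybrid}
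If $(K,L)$ has deployment budget $B$, then $|J_T(K)-J_T(L)|\le\kappa B$.
\end{lemma}
Lemma~\ref{lem:hybrid} prices each unit of resource spent by the native execution at $\kappa$ units of loss.

\subsection{Generation and the main guarantee}
\label{sec:generation}
Generation is divided into finitely many \emph{episodes}. Episode $e$ has a law $\PP_e$ and $k_e$ trials. Let $\Ev_{e,j}$ be the event that its first $j$ trials all fail, and let $\xi_e$ be the indicator of $\Ev_{e,k_e}$. Its gap $G_e$ is a sum of $\tau_e$ delay terms, each at most $1$, and $n_e$ later terms, each at most $\delta_e+\xi_e$. Here $\delta_e\ge0$. For some $\rho_e\in(0,1]$, assume
\begin{equation}
 \PP_e(\Ev_{e,j}\setminus\Ev_{e,j+1})\ge\rho_e\PP_e(\Ev_{e,j})\quad(j<k_e),\qquad
 \Jav-\Jal=\sum_e\E_{\PP_e}G_e.
 \label{eq:episodes}
\end{equation}
Neither trials nor episodes need be independent.

\begin{theorem}[Main guarantee]
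\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The episode conditions imply
\begin{equation}
 \Jav-\Jal\le\sum_e\bigl\{\tau_e+n_e[\delta_e+(1-\rho_e)^{k_e}]\bigr\}.
 \label{eq:gen}
\end{equation}
This sum is at most $A_T+T(\delta_T+f_T)$ whenever the envelopes $A_T,\delta_T,f_T\ge0$ satisfy $\sum_e\tau_e\le A_T$, $\delta_e\le\delta_T$, and $(1-\rho_e)^{k_e}\le f_T$, and $\sum_en_e\le T$.
\item Suppose each $\mu\in\mathcal M$ has a reference experiment, certificates~\eqref{eq:cert}, and episodes with envelopes as in \textup{(a)}. Let $(K_A,L_A)$ and each $(K_\mu,L_\mu)$ have deployment budgets $B_A$ and $B_C$, respectively. If the constants below are common to all $\mu$, then
\begin{equation}
 R_T\le\Urest+A_T+T(\delta_T+f_T)+\kappa(B_A+B_C).
 \label{eq:main}
\end{equation}
\item Consider a family of such models with positive horizons and fixed $\kappa$ and $\rho\in(0,1]$. If $f_T=(1-\rho)^{k_T}$ with $k_T\to\infty$, $\delta_T\to0$, and each of $\Urest$, $A_T$, $B_A+B_C$ is $o(T)$, then $\max\{0,R_T/T\}\to0$.
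\end{enumerate}
\end{theorem}
Experiments and episodes may vary with the comparator. All spaces may vary with the horizon.

\section{Comparison with existing proofs}
The original argument reaches the theorem through its Proposition~4, Lemma~5, and Theorems~6, 7, 9, and~10, with details in its Appendices~A--E and~L. Table~\ref{tab:compare} shows what takes the place of each part.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
\caption{How the two proofs meet the same obligations.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
\textbf{Obligation} & \textbf{\citet{li2026}} & \textbf{This paper}\\\midrule
Selection & Positivity induction, logarithmic potential, path-weight induction & Lemma~\ref{lem:survival} for a killed particle\\
Generation & Recursion on trial-history masses & Lemma~\ref{lem:survival} for failed trials\\
Stopping & Stopped law and induction on its prefixes & One conditional expectation\\
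Deployment & Bellman recursions for two values and a charge & Lemma~\ref{lem:hybrid}, one telescoping sum\\
Task clock & Padding and a shift identity & Not needed\\
Composition & Three nested transfer theorems & One five-term identity\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Why this is simpler.}
One could already shorten the original proof by substituting the short analyses cited in the introduction. That would leave three separate estimates, for selection, generation, and deployment. The killed particle reduces these to two, because selection becomes an instance of the inequality that generation needs anyway. Positivity of the normalizers and the path lower bound both come from one inclusion of events. For deployment we use the known hybrid argument and claim no further simplification.

\paragraph{Scope.}
Condition (D2) is strictly weaker than a range bound over all next states. For example, suppose one step spoils an output with probability at most $1/4$ and affects nothing later. Then (D1)--(D3) hold with $\bar H=c_{\min}=B=1$ and $\bar\varepsilon=1/4$, however much the values of different memories differ. The instance of \citet[Appendix~I]{li2026} has this form and is treated there outside the stability theorem. We do not revisit their paid-growth benchmark, and our proof has not been checked in Lean.

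\section{Conclusion}
The counterfactual regret guarantee for reflective agents follows from a survival inequality and a hybrid inequality. The first handles selection and generation, and the second handles the two deployments. The argument keeps all constants and removes the finite-state restriction, so complete interaction histories can serve as states.

\clearpage
\begin{center}{\LARGE\bfseries Appendix}\end{center}
\appendix

\section{Survival, hybrid, and composition proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:survival}}
Iterate $\PP(\Ev_{j+1})\le(1-a_j)\PP(\Ev_j)$ from $\PP(\Ev_0)\le1$, and use $1-a\le e^{-a}$. \qed

\subsection{Proof of Corollary~\ref{cor:selection}}
\paragraph{Step 1. The killed particle.}
Fix a realization of the experiment, so that all libraries, matrices, estimates, and $v_r$ are constants. Using fresh randomness, start a particle with law $\nu_0$. In slot $r$, a particle at $i$ survives with probability $e^{-\eta\lh_r(i)}$ and then, if $r<R$, moves according to $\Theta_r(i,\cdot)$. Let $\Ev_r$ be the event that it survives all slots before $r$.

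The recursion~\eqref{eq:weights} is the law of total probability for this particle, so $w_r(i)$ is the probability of entering slot $r$ alive at $i$. Hence $p_r$ is the law of its position given $\Ev_r$, and its conditional probability of dying in slot $r$ is $a_r=\langle p_r,1-e^{-\eta\lh_r}\rangle$. One way to survive is to do so along $v_0,\ldots,v_R$. By~\eqref{eq:budgets} and Lemma~\ref{lem:survival},
\[
 \exp\Bigl(-C-\eta\sum_r\lh_r(v_r)\Bigr)\le\PP(\Ev_{R+1})\le\exp\Bigl(-\sum_ra_r\Bigr).
\]
The left inequality also shows that every $\Ev_r$ has positive probability, which justifies the conditioning. Compare exponents, use $1-e^{-x}\ge x-x^2/2$ for $x\ge0$, and divide by $\eta$ to obtain
\begin{equation}
 \sum_r\bigl[\langle p_r,\lh_r\rangle-\lh_r(v_r)\bigr]
 \le\frac C\eta+\frac\eta2\sum_r\langle p_r,\lh_r^{\,2}\rangle.
 \label{eq:pathwise}
\end{equation}

\paragraph{Step 2. Expectation over the experiment.}
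We have $\E[\lh_r(i)\mid\mathcal F_r^-]=\ell_r(i)$, by~\eqref{eq:feedback} in an active slot and because both sides vanish otherwise. Since $\mathcal F_r^-$ determines $p_r$ and $v_r$,
\[
 \E\langle p_r,\lh_r\rangle=\E\langle p_r,\ell_r\rangle=\E\ell_r(J_r),\qquad
 \E\lh_r(v_r)=\E\ell_r(v_r).
\]
This proves~\eqref{eq:moment}. Take expectations in~\eqref{eq:pathwise} and apply~\eqref{eq:moment} and~\eqref{eq:budgets}. \qed

\subsection{Proof of Lemma~\ref{lem:hybrid}}
Let $x_t$ be the expected total loss when the first $t$ transitions use $K$ and the others use $L$. Thus $x_0=J_T(L)$ and $x_T=J_T(K)$. In the processes defining $x_t$ and $x_{t+1}$, the prefix $(S_0,\ldots,S_t)$ has its law under $K$. The first $t$ expected losses cancel, leaving
\[
 x_{t+1}-x_t=\E_K\,d_t(S_t),\qquad
 d_t(s)=\int Q_t(s')K_t(s,ds')-\int Q_t(s')L_t(s,ds').
\]
If the two laws at $s$ agree, then $d_t(s)=0$. Otherwise let $[a,a+\bar H]$ be the interval in (D2). Writing each mean as $a$ plus an integral of tail probabilities and using (D1) gives
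\[
 |d_t(s)|=\left|\int_a^{a+\bar H}\bigl[K_t(s,\{Q_t>y\})-L_t(s,\{Q_t>y\})\bigr]dy\right|\le\kappa\gamma_t(s).
\]
Summing over $t$ and using (D3) yields $|x_T-x_0|\le\kappa B$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Part (a).}
Lemma~\ref{lem:survival} with $a_j=\rho_e$ gives $\E_{\PP_e}\xi_e\le(1-\rho_e)^{k_e}$. Since $G_e\le\tau_e+n_e(\delta_e+\xi_e)$, taking expectations and summing in~\eqref{eq:episodes} proves~\eqref{eq:gen}. With the envelopes, its right side is at most $A_T+(\delta_T+f_T)\sum_en_e\le A_T+T(\delta_T+f_T)$.

\paragraph{Part (b).}
For each $\mu$, add the five inequalities
\begin{align*}
 J_T(K_A)-J_T(L_A)&\le\kappa B_A &&\text{by Lemma~\ref{lem:hybrid}},\\
 [J_T(L_A)-\Jsel]+[\Jal-J_T(L_\mu)]&\le\Lambda &&\text{by summing~\eqref{eq:cert}},\\
 \Jsel-\Jav&\le C/\eta+\eta bV/2 &&\text{by Corollary~\ref{cor:selection}},\\
 \Jav-\Jal&\le A_T+T(\delta_T+f_T) &&\text{by part (a)},\\
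 J_T(L_\mu)-J_T(K_\mu)&\le\kappa B_C &&\text{by Lemma~\ref{lem:hybrid}}.
\end{align*}
The left sides total $J_T(K_A)-J_T(K_\mu)$. The right sides total the bound in~\eqref{eq:main}, which does not depend on $\mu$. Take the supremum over $\mu$.

\paragraph{Part (c).}
Divide~\eqref{eq:main} by $T$. We have $f_T\to0$ because $0\le1-\rho<1$, and the other terms tend to zero by hypothesis. \qed

\section{Correspondence with the original hypotheses}
\label{app:map}
This appendix translates notation to confirm that Theorem~\ref{thm:main} contains Theorem~11 of \citet{li2026}. It uses only their definitions and assumptions.

\paragraph{Selection.}
Take $\ell_r=\ell_r^{\rm ref}$ and $z_r=M_r(J_r,O_r)y_r(J_r,O_r)$. Their equations (5) and (6) give our~\eqref{eq:feedback}. When their experiment supplies its moment identity directly, that identity gives our~\eqref{eq:moment}. Their bounds $C(\mathbf v)\le C$ and $V_{\rm est}\le bV$ give our~\eqref{eq:budgets}.

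\paragraph{Certificates.}
Their theorem takes the inner deployment comparisons to be identities. Thus $J_A^{\rm ref}$ and $J_\mu^{\rm ref}$ are expected total losses of trajectories with the laws of $L_A$ and $L_\mu$, and they equal $J_T(L_A)$ and $J_T(L_\mu)$. The score certificates retained from their equation (13) are then our~\eqref{eq:cert}. The bound in their equation (14), at $G=E_A=E_C=0$, is our~\eqref{eq:rest}.

\paragraph{Deployment.}
Let $\gamma_t$ be their resource function $r_t$. On a finite space our $\TV$ equals their half-$\ell_1$ distance, and they assume $\TV\le\varepsilon_t\le\bar\varepsilon\chi_t\le\bar\varepsilon r_t/c_{\min}$. This gives (D1). Their padded clock has $T+1$ positions and scores $g_t$ at position $t+1$, so our $Q_t$ is their continuation value $V^L_{t+1,T-t}$. Wherever the kernels differ we have $\varepsilon_t(s)>0$, and they assume that this value has range at most $h_t(s)\le\bar H$. This gives (D2). Their budget holds on every native path of positive probability, and averaging gives (D3).

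\paragraph{Generation.}
They assume success probability at least $\rho_e$ after each unsuccessful trial history. Multiplying by the probability of that history and summing gives the inequality in~\eqref{eq:episodes}. The per-task bounds and the episode identity are the same as theirs. Finally, our~\eqref{eq:gen} and~\eqref{eq:main} are their conclusions (20) and (21), and part (c) is their limit statement.

\end{document}
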